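# The Price of Maximum Agreement in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor that maximizes Lin's concordance correlation coefficient has the mean and variance of the predictand, and its mean-squared error is at most twice that of least squares. We find what replaces the factor two when predictions are issued sequentially and must also reproduce the covariances of the predictand over time. For a finite sequence of random vectors, the worst-case factor lies between $K^2$ and $4K^2$, where $K$ is a condition number for the triangular factorization of the predictand's covariance matrix. For a stationary series it lies between $2/(1-\tau)$ and $2/(1-\tau)+3$, where $-\tau$ is the infimum of the correlation between a linear summary of the future and its mirror image in the past. The upper bounds allow arbitrary covariates and do not assume normality. The loss occurs in ordinary problems. For a Gaussian series with a decreasing spectral density, no one-step forecast with the correct autocovariances improves on repeating the last observation.

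## 1. Introduction

Predictions are often used in place of the measurements they predict. Readings from a new instrument are converted to the scale of an old one, missing values are imputed, and forecasts are passed to models built for real data. In such uses the predictions should be close to the truth and should also vary as the truth does. How much of the first property must be given up to obtain the second?

For a single measurement the answer is known. It comes from the agreement measure of Lin (1989).

**Definition 1.** The concordance correlation coefficient (CCC) of square-integrable random vectors $Y$ and $\tilde Y$, pooled over their coordinates, is
$$\mathrm{CCC}[Y,\tilde Y]=1-\frac{\mathrm E|Y-\tilde Y|^2}{\operatorname{tr}\mathrm{Cov}[Y]+\operatorname{tr}\mathrm{Cov}[\tilde Y]+|\mathrm EY-\mathrm E\tilde Y|^2}.$$

Let $Y$ be scalar and put $\gamma^2=\mathrm{Var}[\mathrm E[Y|X]]/\mathrm{Var}[Y]>0$. Bottai et al. (2022) showed that the maximum agreement predictor (MAP) is
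$$\mathrm EY+\gamma^{-1}(\mathrm E[Y|X]-\mathrm EY).$$
This is the least-squares predictor (LSP) stretched to have the variance of $Y$. Its mean-squared error (MSE) is $2/(1+\gamma)\le 2$ times that of the LSP. Kim et al. (2023) developed the linear version, weighed it against least squares, and used it to convert retinal thickness readings between two instruments.

Suppose now that a patient is followed over several visits. The clinician looks at changes, trends and averages as well as single readings. For all these summaries to have the right mean and variance, the converted series must have the covariances of the series it replaces. Each converted value must also be reported before the next visit. We call the worst-case ratio between the smallest MSE under these two requirements and the MSE of the LSP the *price of agreement*, and denote it by $\Pi$.

Our main results determine $\Pi$ from the second moments of the predictand, up to absolute constants. For a finite sequence of vectors with covariance matrix $\Sigma$,
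$$K^2\le \Pi(\Sigma)\le 2K\left(K+\sqrt{K^2-1}\right),\tag{1}$$
where $K=K(\Sigma)$ measures the sensitivity of a triangular square root of $\Sigma$. There is no further dependence on the dimension or the horizon. At a single time point $K=1$, and the upper bound is the classical factor two. For a stationary series with spectral density $f$,
$$\frac{2}{1-\tau}\le\Pi(f)\le\frac{2}{1-\tau}+3,\qquad \tau=\sup_{a}\Big\{-\mathrm{Cor}\Big[\sum_{k\ge0}a_kY_k,\ \sum_{k\ge0}a_kY_{-k}\Big]\Big\},\tag{2}$$
where $a$ ranges over nonzero finite real sequences. The upper bound is achieved by an explicit recalibration of the LSP.

We also solve a basic forecasting problem exactly. For a stationary series with positive lag-one correlation, the one-covariate formula of Kim et al. (2023) predicts $Y_t$ by $Y_{t-1}$. This is the persistence forecast. We show that for a Gaussian series with decreasing spectral density, it has the highest CCC among all time-invariant forecasts with the right autocovariances, including nonlinear and randomized functions of the whole past.

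Section 2 reviews earlier work, and Section 3 defines the real-time MAP. Sections 4 and 5 prove (1) and (2). Section 6 treats forecasting and instrument conversion, Section 7 gives examples, and Section 8 lists open problems.

## 2. Literature Review

Moment-matched predictors have arisen in several fields. Louis (1984) and Ghosh (1992) introduced constrained Bayes estimators, and Aldworth and Cressie (2003) introduced covariance-matching constrained kriging. Christensen (2022) described the MAP as a constrained least-squares predictor. In seasonal adjustment, Ansley and Wecker (1984) and McElroy (2012) discussed signal estimates whose spectrum equals that of the signal. These methods may use the entire record. Wildi (2026) studies real-time forecasts under a smoothness constraint.

Signal processing has a parallel theory, in which the estimate must have the same distribution as the signal. Blau and Michaeli (2018) proved that this at most doubles the MSE, and Freirich, Michaeli and Meir (2021) found the optimal estimators.

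The closest work to ours is Freirich, Michaeli and Meir (2023), who imposed the constraint on real-time filters and asked what it costs. They constructed linear filters for Gaussian state-space models and gave a two-period example, with singular covariance, in which the factor two fails. Salehkalaibar et al. (2023) showed that the factor two survives when only the distribution at each time is matched. For joint distributions they gave a counterexample, and an approximate factor-two bound for nearly uninformative data. Related Gaussian problems are studied in sequential compression (Stavrou and He, 2026) and in adapted optimal transport (Gunasingam and Wong, 2026). We know of no earlier general replacement for the factor two, and no earlier criterion for the price to be finite.

The quantities in (1) and (2) have classical origins. With one coordinate per time, $K$ is the condition number of the triangular factor in the QR factorization, studied by Chang, Paige and Stewart (1997). The condition $\tau=0$ is reflection positivity. The link between past–future correlations and weighted bounds for conjugate functions is due to Helson and Szegő (1960). Correcting a modulus by an outer function, as in Section 5, is a standard device in Hardy space theory. So are the contour, positivity and subordination arguments of Section 6; see Duren (1970) and Garnett (1981).

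## 3. Maximum Agreement and Least-Squares Predictors in Real Time

At time $t$ we observe a covariate $X_t$, with values in any measurable space, and must predict a square-integrable vector $Y_t$. Let $\mathscr F_t=\sigma(X_s:s\le t)$. We may also use independent standard normal variables that are independent of $(Y,X)$. They generate a $\sigma$-field $\mathscr U$. Without loss of generality $\mathrm EY_t=0$.

**Definition 2.** A *real-time predictor* is a square-integrable sequence $\tilde Y$ such that each $\tilde Y_t$ is $\mathscr F_t\vee\mathscr U$-measurable. It is *calibrated* if $\mathrm E\tilde Y_t=\mathrm EY_t$ and $\mathrm{Cov}[\tilde Y_s,\tilde Y_t]=\mathrm{Cov}[Y_s,Y_t]$ for all $s,t$. A *real-time MAP* is a calibrated real-time predictor with the largest CCC.

Calibration says that every linear summary of $\tilde Y$ has the mean and variance of the same summary of $Y$. The CCC of the two summaries then equals their Pearson correlation. The denominator in Definition 1 is the same for all calibrated predictors, so among them maximizing the CCC is the same as minimizing the MSE.

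The real-time LSP is $\tilde Y^\dagger_t=\mathrm E[Y_t|\mathscr F_t]$. Write $D^\dagger$ for its MSE, and $D^\star$ for the infimum of the MSE over calibrated real-time predictors.

In this section and the next, $t=1,\dots,T$, and $Y=(Y_1,\dots,Y_T)$ is stacked into an $n$-vector with nonsingular covariance matrix $\Sigma$. For random $n$-vectors put $\langle V,W\rangle=\mathrm E[V^{\mathsf T}W]$, so that the MSE is $\|Y-\tilde Y\|^2$. Let $\mathcal T$ be the space of block lower-triangular $n\times n$ matrices, with blocks indexed by time. Matrices in $\mathcal T$ map real-time predictors to real-time predictors.

**Definition 3.** The price $\Pi(\Sigma)$ is the smallest constant such that $D^\star\le\Pi(\Sigma)D^\dagger$ for every joint distribution of $(Y,X)$ with $\mathrm{Cov}[Y]=\Sigma$.

If $\gamma^2=1-D^\dagger/\operatorname{tr}\Sigma$, the real-time MAP therefore has CCC at least $1-\frac12\Pi(\Sigma)(1-\gamma^2)$. Uninformative covariates show that $\Pi(\Sigma)\ge2$.

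**Proposition 1 (Normal equations).** *There are a real-time MAP $\tilde Y^\star$ and a symmetric matrix $\Lambda\succeq0$ such that $Z=Y-\Lambda\tilde Y^\star$ satisfies*
$$\langle Z,\tilde Y^\dagger\rangle=0\quad\text{and}\quad\langle Z,A\tilde Y^\star\rangle=0\ \text{ for all }A\in\mathcal T.\tag{3}$$

*Proof.* Let $\mathcal A$ be the Hilbert space of centered square-integrable $W$ with each $W_t$ being $\mathscr F_t$-measurable. The set $\{W\in\mathcal A:\mathrm{Cov}[W]\preceq\Sigma\}$ is closed, bounded and convex. Hence $\langle Y,W\rangle$ has a maximizer $W^\star$ on it.

The constraint holds strictly at $W=0$. The Lagrange multiplier theorem for convex programs (Luenberger, 1969, Section 8.3) therefore gives $\Lambda\succeq0$ such that $W^\star$ maximizes $2\langle Y,W\rangle-\langle W,\Lambda W\rangle$ over $\mathcal A$, and
$$\operatorname{tr}\{\Lambda(\Sigma-\mathrm{Cov}[W^\star])\}=0.$$
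The first property says that $Y-\Lambda W^\star$ is orthogonal to $\mathcal A$.

Put $\tilde Y^\star=W^\star+\eta$, where $\eta$ is $\mathscr U$-measurable, centered and normal with covariance $\Sigma-\mathrm{Cov}[W^\star]$. This predictor is calibrated. The trace condition gives $\Lambda\eta=0$, so $Z=Y-\Lambda W^\star$. Thus $Z$ is orthogonal to $\mathcal A$ and independent of $\eta$, which proves (3).

If $\tilde Y$ is any calibrated real-time predictor, then $W=\mathrm E[\tilde Y|Y,X]$ lies in $\mathcal A$ and has $\mathrm{Cov}[W]\preceq\Sigma$. Hence $\langle Y,\tilde Y\rangle=\langle Y,W\rangle\le\langle Y,\tilde Y^\star\rangle$, and $\tilde Y^\star$ is optimal. ∎

For a single scalar measurement one may take $\Lambda=\gamma$, and $Z$ is then the least-squares residual.

## 4. The Price of Agreement: Finite Horizon

### 4.1 General Bounds

Give the $n\times n$ matrices the inner product $\operatorname{tr}(A\Sigma B^{\mathsf T})$, with norm $\|\cdot\|_\Sigma$. Then $\|A\|_\Sigma=\|AW\|$ for every centered $W$ with covariance $\Sigma$. Let
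$$\mathcal S=\{V:V\Sigma+\Sigma V^{\mathsf T}=0\}.$$
These are the perturbations that preserve $\Sigma$ to first order. Every symmetric matrix is orthogonal to $\mathcal S$, because $V\Sigma$ is skew-symmetric for $V\in\mathcal S$.

**Definition 4.** $K(\Sigma)$ is the smallest constant $K$ such that for every $n\times n$ matrix $U$ there is $A\in\mathcal T$ with $A-U\in\mathcal S$ and $\|A\|_\Sigma\le K\|U\|_\Sigma$.

To see that $K$ is finite, write $\Sigma=LL^{\mathsf T}$ with $L$ lower triangular. Write the symmetric matrix $L^{-1}(U\Sigma+\Sigma U^{\mathsf T})L^{-\mathsf T}$ as $F+F^{\mathsf T}$ with $F$ lower triangular. Then $A=LFL^{-1}$ satisfies $A\in\mathcal T$ and $A-U\in\mathcal S$.

The solution $A$ of least norm is linear in $U$, and $K$ is the norm of this linear map. Taking $U=I$ shows that $K\ge1$. With one coordinate per time, $K$ is the norm of the derivative at $G=L$ of the map from $G$ to the Cholesky factor of $GG^{\mathsf T}$, with Frobenius norms on both sides.

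**Theorem 1 (Finite horizon).** *For every nonsingular $\Sigma$, with $K=K(\Sigma)$,*
$$K^2\le\Pi(\Sigma)\le2K\left(K+\sqrt{K^2-1}\right)<4K^2.$$

*Proof of the upper bound.* Take $\tilde Y^\star$, $\Lambda$ and $Z$ from Proposition 1. Put
$$R=Y-\tilde Y^\star,\qquad U=I-\Lambda,\qquad Q=U\tilde Y^\star .$$
Then $Z=R+Q$ and $D^\star=\|R\|^2$. We establish three facts about the triangle with sides $R$, $Q$ and $Z$.

First, $Y$ and $\tilde Y^\star$ have the same covariance and $U$ is symmetric, so
$$0=\langle Y,UY\rangle-\langle\tilde Y^\star,U\tilde Y^\star\rangle=2\langle R,Q\rangle+\langle R,UR\rangle.$$
It follows that
$$\|Z\|^2-\|Q\|^2=\|R\|^2+2\langle R,Q\rangle=\langle R,\Lambda R\rangle\ge0.\tag{4}$$

Second, choose $A$ for $U$ as in Definition 4. Since $U$ is orthogonal to $A-U$, we have $\langle Q,A\tilde Y^\star\rangle=\|Q\|^2$. Also $\|A\tilde Y^\star\|\le K\|Q\|$. The projection of $Q$ on $A\tilde Y^\star$ thus has length at least $\|Q\|/K$. By (3), $Z$ is orthogonal to $A\tilde Y^\star$, so
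$$\langle Q,Z\rangle\le c\,\|Q\|\,\|Z\|,\qquad c=\sqrt{1-K^{-2}}.\tag{5}$$

Third, (3) gives
$$\langle R,Z\rangle=\langle Y,Z\rangle=\langle Y-\tilde Y^\dagger,Z\rangle\le\sqrt{D^\dagger}\,\|Z\|.\tag{6}$$

If $Z=0$, then $Q=0$ by (4), and $D^\star=0$. Otherwise write $\langle Q,Z\rangle=c'\|Q\|\|Z\|$ with $-1\le c'\le c$, and put $\ell=\|Z\|-c'\|Q\|$. By (4), $\ell\ge(1-c')\|Q\|\ge0$. By (6), $\ell=\langle R,Z\rangle/\|Z\|\le\sqrt{D^\dagger}$. Therefore
$$D^\star=\|Z-Q\|^2=\ell^2+(1-c'^2)\|Q\|^2\le\ell^2\Big(1+\frac{1+c'}{1-c'}\Big)\le\frac{2D^\dagger}{1-c}.$$
Finally, $2/(1-c)=2K^2(1+c)=2K(K+\sqrt{K^2-1})$.

*Proof of the lower bound.* We may assume $K>1$. Choose $U\ne0$ whose least-norm solution $A$ has $\|A\|_\Sigma=K\|U\|_\Sigma$. By minimality, $A$ is orthogonal to $\mathcal T\cap\mathcal S$.

Let $V$ be the orthogonal projection of $A$ on $\mathcal S$. Then $V$ is also orthogonal to $\mathcal T\cap\mathcal S$, and
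$$\|A-V\|_\Sigma\le\|U\|_\Sigma=\|A\|_\Sigma/K.$$
So $V\ne0$, and the angle between $A$ and $V$ has sine at most $1/K$. Some multiple $A_1\in\mathcal T$ of $A$ therefore satisfies $\|V-A_1\|_\Sigma\le\|V\|_\Sigma/K$.

Let $X\sim\mathcal N(0,\Sigma)$, divided into time blocks in the same way as $Y$, and put $Y=e^{\varepsilon V}X$. Since $V\in\mathcal S$, we have $\mathrm{Cov}[Y]=\Sigma$. The real-time predictor $(I+\varepsilon A_1)X$ shows that, as $\varepsilon\downarrow0$,
$$D^\dagger\le\varepsilon^2\big(\|V\|_\Sigma^2/K^2+o(1)\big).\tag{7}$$

Let $B_\varepsilon X$ be the linear projection of a real-time MAP on $X$. The prediction at time $t$ is independent of the later blocks of $L^{-1}X$, so $B_\varepsilon\in\mathcal T$. The residual has covariance $\Sigma-B_\varepsilon\Sigma B_\varepsilon^{\mathsf T}\succeq0$, and
$$D^\star=\|e^{\varepsilon V}-B_\varepsilon\|_\Sigma^2+\operatorname{tr}(\Sigma-B_\varepsilon\Sigma B_\varepsilon^{\mathsf T}).$$

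Since $X$ is itself a calibrated real-time predictor, $D^\star=O(\varepsilon^2)$. The first term then shows that $(B_\varepsilon-I)/\varepsilon$ is bounded, so it converges along a subsequence to some $G\in\mathcal T$. The second term shows that $\Sigma-B_\varepsilon\Sigma B_\varepsilon^{\mathsf T}=O(\varepsilon^2)$, so $G\in\mathcal S$. Along this subsequence,
$$\liminf D^\star/\varepsilon^2\ge\|V-G\|^2_\Sigma\ge\|V\|_\Sigma^2.$$
Comparison with (7) gives $\Pi(\Sigma)\ge K^2$. ∎

### 4.2 Special Cases

If $T=1$, then $\mathcal T$ contains all matrices, so $K=1$ and $\Pi=2$. The next case is also explicit.

**Corollary 1 (Uncorrelated times).** *Suppose $T\ge2$ and the $Y_t$ are uncorrelated, with covariance matrices $\Sigma_t$. Then*
$$K^2=1+\max_{s<t}\frac{\lambda_{\max}(\Sigma_t)}{\lambda_{\min}(\Sigma_s)}.$$
*In particular, $\Pi(I)\le4+2\sqrt2$ for every horizon and dimension.*

*Proof.* Rotate within blocks so that $\Sigma=\operatorname{diag}(\lambda_i)$. Definition 4 then separates over pairs of coordinates. Within a block we may take $A_{ij}=U_{ij}$. If $i$ lies in a later block than $j$, then $A_{ji}=0$ and $A_{ij}\lambda_j=U_{ij}\lambda_j+U_{ji}\lambda_i$. The Cauchy–Schwarz inequality gives
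$$A_{ij}^2\lambda_j\le(1+\lambda_i/\lambda_j)(U_{ij}^2\lambda_j+U_{ji}^2\lambda_i),$$
and equality is attainable. ∎

**Remark 1 (Matching distributions).** If $(Y,X)$ is jointly Gaussian, $W^\star$ may be replaced by its linear projection on $X$, and $\tilde Y^\star$ is then Gaussian. The examples in the lower bound are Gaussian as well. Within Gaussian models, Theorem 1 therefore also bounds the price of matching the entire distribution of $Y$.

Without normality that price can be infinite, even for two independent coordinates. Let $k\ge5$ be an integer and $g(x)=\sin2\pi kx$. Let $X_1$ be uniform on $[0,1]$, and let $X_2=Y_2=\pm1$ with $\mathrm E[Y_2|X_1]=g(X_1)/k$. Put
$$Y_1=X_1+Y_2\,\frac{1-\cos2\pi kX_1}{2\pi k^2}.$$
This is the conditional distribution function of $X_1$ given $Y_2$, evaluated at $X_1$. So for every $k$, $Y_1$ is uniform and independent of the fair sign $Y_2$. Clearly $D^\dagger\le\pi^{-2}k^{-4}$.

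If a real-time predictor $\tilde Y$ has the law of $Y$, then $\mathrm E[\tilde Y_2g(\tilde Y_1)]=0$. Hence
$$\|Y_2-\tilde Y_2\|\ge\mathrm E[Y_2g(\tilde Y_1)]=\frac1k\mathrm E[g(X_1)g(\tilde Y_1)]\ge\frac1{2k}-2\pi\|\tilde Y_1-X_1\|.$$
This gives $(1+2\pi)\|Y-\tilde Y\|\ge1/(2k)-2/k^2$, so the ratio of the MSEs grows at least like $k^2$. A similar square-root loss is known for adapted Wasserstein distances (Blanchet et al., 2024). The distribution-free bound in Theorem 1 thus depends on matching only two moments, as the MAP does.

## 5. The Price of Agreement: Stationary Series

### 5.1 Setting and Preliminary Results

From now on $(Y_t,X_t)_{t\in\mathbb Z}$ is strictly stationary, and $Y_t$ is scalar with variance $\sigma^2$. Predictors are time-invariant, meaning that $(Y,X,\tilde Y)$ is strictly stationary. The MSE and CCC refer to a single time.

Write $z=e^{i\theta}$ and $dm=d\theta/2\pi$ on $[-\pi,\pi]$. We assume
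$$r_k=\mathrm{Cov}[Y_0,Y_k]=\int z^kf\,dm,\qquad\int\log f\,dm>-\infty.$$
This is the usual condition that $Y$ be purely nondeterministic. Let $\Pi(f)$ be the smallest constant with $D^\star\le\Pi(f)D^\dagger$ for all such $(Y,X)$ in which $Y$ has spectral density $f$. If there is no such constant, $\Pi(f)=\infty$.

A *transfer function* is a function $H$ on the unit circle with $H(\bar z)=\overline{H(z)}$. We write $HW$ for a series $W$ filtered by $H$, where $z$ acts as the backshift. Put $\|H\|_f^2=\int|H|^2f\,dm$. A *Schur function* is analytic in the unit disc, bounded by one, and has real Taylor coefficients.

We use four standard facts. For the first three see Duren (1970) or Garnett (1981), and for the last see Doob (1953, Chapter XII).

**(F1)** We have $f=|\phi|^2$, where $\phi$ is an outer function in the Hardy space $H^2$ with real coefficients, and $\phi(0)>0$ is the standard deviation of the linear innovations. The closure $\mathcal P_f$ in $L^2(f)$ of the polynomials with real coefficients consists of the transfer functions $F$ with $\phi F\in H^2$. Each such $F$ extends analytically to the disc, and evaluation at a point of the disc is continuous on $\mathcal P_f$.

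**(F2)** If $G\in H^2$ and $|G|\le|\phi|$ almost everywhere on the circle, then $|G/\phi|\le1$ in the disc.

**(F3)** Let $\mathcal Cu$ denote the conjugate function of a real-valued $u\in L^1(m)$. If $u_j\to u$ in $L^1(m)$, then $\mathcal Cu_j\to\mathcal Cu$ in measure. If $u$ is bounded below, then $e^{-u-i\mathcal Cu}$ is the boundary value of a bounded analytic function.

**(F4)** At each time, the component of a stationary series carried by the singular part of its spectral measure lies in the closed linear span of the past of the series.

Let $\tau$ be as in (2). For a polynomial $F=\sum a_kz^k$, both summaries in (2) have variance $\|F\|_f^2$. Their covariance is
$$\int F^2f\,dm=\|\operatorname{Re}F\|_f^2-\|\operatorname{Im}F\|_f^2.$$
Consequently
$$\frac2{1-\tau}=\sup_F\frac{\|F\|_f^2}{\|\operatorname{Re}F\|_f^2}=1+\kappa^2,\qquad\text{where }\ \kappa=\sup_F\frac{\|\operatorname{Im}F\|_f}{\|\operatorname{Re}F\|_f}.\tag{8}$$
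Taking $F=z^k$ and letting $k\to\infty$ shows that $\tau\ge0$.

**Lemma 1.** *If $\kappa<\infty$ and $u\in L^1(m)\cap L^2(f)$ is real-valued and even in $\theta$, then $\|\mathcal Cu\|_f\le\kappa\|u\|_f$.*

*Proof.* For an even trigonometric polynomial $u$, this is the definition of $\kappa$ with $F=u+i\mathcal Cu$. In general, truncating $u$ and taking Fejér means gives even trigonometric polynomials that converge to $u$ in both $L^1(m)$ and $L^2(f)$. Apply (F3) and Fatou's lemma. ∎

Say that a real stationary series has *linear regression on its past* if its linear innovations are martingale differences with respect to its own history. Gaussian series have this property, as do causal invertible ARMA series with independent errors.

**Lemma 2.** *Let $X$ be a centered real series with linear regression on its past and spectral density $|\psi|^2$, where $\psi$ is outer as in (F1). Let $\tilde Y$ be a centered real-time predictor with a spectral density bounded by $f$. Then*
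$$\tilde Y=(B\phi/\psi)X+R,$$
*where $B$ is a Schur function and $R$ is uncorrelated with $X$ at all lags. If $\tilde Y$ is calibrated, $R$ has spectral density $(1-|B|^2)f$.*

*Proof.* By stationarity, the projection of $\tilde Y$ on the closed linear span of $X$ has the form $HX$. The variable $\tilde Y_0$ is uncorrelated with the innovations of $X$ after time 0, so $H\psi\in H^2$. The spectral measures of $HX$ and the residual $R$ add up to that of $\tilde Y$, so $|H\psi|\le|\phi|$. By (F2), $B=H\psi/\phi$ is a Schur function. ∎

### 5.2 Calibration in Real Time

The natural analogue of stretching the LSP is to filter it so that its spectrum becomes $f$. A real-time filter, however, cannot change amplitudes without shifting phases. We therefore amplify weak frequencies by at most two and supply the missing variance by noise.

Let $W$ be any centered real-time predictor with a spectral density $g$. Define functions of frequency by
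$$\alpha=\sqrt{g/f},\qquad u=\begin{cases}\log\alpha,&\alpha\ge1,\\-\log(2-\alpha),&\alpha<1,\end{cases}\qquad\beta=\alpha e^{-u}.$$
Direct calculation gives
$$|u|\le|1-\alpha|,\qquad1-\beta=(1-\alpha)_+^2,\qquad\beta\le\min(1,2\alpha).\tag{9}$$
Let $\eta$ be a $\mathscr U$-measurable centered Gaussian series with spectral density $(1-\beta^2)f$, and put
$$\tilde Y=e^{-u-i\mathcal Cu}\,W+\eta.\tag{10}$$
This formula uses only the two marginal spectra.

**Theorem 2 (Real-time calibration).** *The series (10) is a calibrated real-time predictor. If $\tau<1$, then*
$$\mathrm E(Y_0-\tilde Y_0)^2\le\Big(\frac2{1-\tau}+3\Big)\,\mathrm E(Y_0-W_0)^2.$$

*Proof.* The function $u$ is even and satisfies $-\log2\le u\le\log^+\alpha$. It is integrable because $g$ and $\log f$ are, and it lies in $L^2(f)$ by (9). By (F3), the filter in (10) is bounded and analytic. Its Fejér means converge to it in $L^2(g)$, so it uses only present and past values of $W$. The filtered series has spectral density $\beta^2f$. Hence $\tilde Y$ is a calibrated real-time predictor.

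The cross-spectral density of $Y$ and $W$ can be written as $w\alpha f$ with $|w|\le1$, so that $\mathrm E[Y_0(HW)_0]=\int Hw\alpha f\,dm$. Put $\xi=\sqrt{2(1-\operatorname{Re}w)}$. Then
$$\mathrm E(Y_0-W_0)^2=a^2+b^2,\qquad a=\|1-\alpha\|_f,\quad b=\|\sqrt\alpha\,\xi\|_f.$$
Similarly,
$$\mathrm E(Y_0-\tilde Y_0)^2=\int\Big[2(1-\beta)+2\beta\big\{1-\operatorname{Re}(we^{-i\mathcal Cu})\big\}\Big]f\,dm.$$

For real $x$, the number $2\{1-\operatorname{Re}(we^{-ix})\}$ is the squared distance in $\mathbb C\times\mathbb R$ between $(w,\sqrt{1-|w|^2})$ and $(e^{ix},0)$. By the triangle inequality it is at most $(\xi+|x|)^2$. Lemma 1 and (9) give $\|\mathcal Cu\|_f\le\kappa a$. Using (9) again, and then the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathrm E(Y_0-\tilde Y_0)^2&\le2a^2+\big(\|\sqrt\beta\,\xi\|_f+\|\mathcal Cu\|_f\big)^2\\&\le2a^2+(\sqrt2\,b+\kappa a)^2\le(\kappa^2+4)(a^2+b^2).\end{aligned}$$
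The result follows from (8). ∎

### 5.3 The Price

**Theorem 3 (Stationary series).** *The price $\Pi(f)$ is finite if and only if $\tau<1$, and then*
$$\frac2{1-\tau}\le\Pi(f)\le\frac2{1-\tau}+3.$$

*Proof of the upper bound.* By Theorem 2, it suffices to show that $\tilde Y^\dagger$ has a spectral density. Let $S$ be its spectrally singular component. Since $Y$ has a spectral density, $\mathrm E[Y_0S_0]=0$. By (F4), $S_0$ is $\mathscr F_0$-measurable, so $\mathrm E[Y_0S_0]=\mathrm E[\tilde Y_0^\dagger S_0]=\mathrm ES_0^2$. Thus $S=0$.

*Proof of the lower bound.* Suppose $\Pi=\Pi(f)<\infty$. We first prove the following claim.

*Claim.* For every odd real-valued $v\in L^2(f)$ and every $F\in\mathcal P_f$, there is $p\in\mathcal P_f$ such that $\operatorname{Re}p\ge0$ in the disc, $\operatorname{Re}p=0$ almost everywhere on the circle, and
$$\|iv+p\|_f^2\le\Pi\,\|iv-F\|_f^2.\tag{11}$$

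Let $X$ be Gaussian with spectral density $f$, and put $Y=e^{i\varepsilon v}X$. Then $Y$ also has spectral density $f$. The real-time predictor $(1+\varepsilon F)X$ and dominated convergence give, as $\varepsilon\downarrow0$,
$$D^\dagger\le\varepsilon^2\big(\|iv-F\|_f^2+o(1)\big).$$
Choose a calibrated predictor with MSE at most $\Pi D^\dagger+\varepsilon^3$. Lemma 2 yields a Schur function $B_\varepsilon$ with
$$\|e^{i\varepsilon v}-B_\varepsilon\|_f^2+\int(1-|B_\varepsilon|^2)f\,dm\le\varepsilon^2\big(\Pi\|iv-F\|_f^2+o(1)\big).\tag{12}$$

Hence $p_\varepsilon=(1-B_\varepsilon)/\varepsilon$ is bounded in $\mathcal P_f$. Let $p$ be a weak limit along a subsequence. Lower semicontinuity of the norm gives (11). We have $\operatorname{Re}p_\varepsilon\ge0$ in the disc, and this passes to $p$ because point evaluations are continuous. On the circle,
$$2\operatorname{Re}p_\varepsilon=\varepsilon^{-1}(1-|B_\varepsilon|^2)+\varepsilon|p_\varepsilon|^2,$$
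which tends to zero in $L^1(f)$ by (12). So $\operatorname{Re}p=0$ almost everywhere on the circle, and the claim is proved.

Now let $F\in\mathcal P_f$ be purely imaginary on the circle. Apply the claim with $iv=F$. Then (11) forces $p=-F$, so $\operatorname{Re}F\le0$ in the disc. The same argument applies to $-F$. Hence $F$ is an imaginary constant, and since $F(0)$ is real, $F=0$.

The function $p$ in the claim is purely imaginary on the circle, so it is always zero. Thus
$$\|v\|_f^2\le\Pi\,\|iv-F\|_f^2$$
for all admissible $v$ and $F$. Given a nonconstant polynomial $G$ with real coefficients, take $v=\operatorname{Im}G$ and $F=G\,\|v\|_f^2/\|G\|_f^2$. Then
$$\|iv-F\|_f^2=\|v\|_f^2\,\|\operatorname{Re}G\|_f^2/\|G\|_f^2.$$
So $\Pi\ge\|G\|_f^2/\|\operatorname{Re}G\|_f^2$. By (8), $\tau<1$ and $\Pi\ge2/(1-\tau)$. ∎

When $(Y,X)$ is Gaussian, applying (10) to the LSP gives a Gaussian series. As in Remark 1, Theorem 3 therefore also holds within Gaussian models for matching the entire law of $Y$.

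## 6. Forecasting and Instrument Conversion

The worst cases above use covariates that carry information about the future of $Y$. We now show that large losses also occur with ordinary covariates.

### 6.1 Optimality of Persistence

An *$h$-step forecast*, for $h\ge1$, is a real-time predictor based on $X_t=Y_{t-h}$. The persistence forecast $\tilde Y_t=Y_{t-h}$ is always calibrated.

**Theorem 4 (Persistence).** *Let $Y$ have linear regression on its past.*

*(i) If $f$ is nonincreasing on $[0,\pi]$, every calibrated one-step forecast has CCC at most $r_1/r_0$. Thus persistence is a real-time MAP. It is the only one unless $f$ is constant.*

*(ii) If $f$ is nonincreasing on $[0,\pi]$, then for every $h$, every calibrated $h$-step forecast has MSE at least $\frac58\,\mathrm E(Y_t-Y_{t-h})^2$.*

*(iii) For general $f$, persistence is a real-time MAP at lead $h$ if and only if the sequence $(r_{h+|k|})_{k\in\mathbb Z}$ is positive semidefinite.*

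*Proof.* By Lemma 2, a calibrated forecast has covariance
$$\ell(B)=\int z^hBf\,dm$$
with $Y_t$, for some Schur function $B$. Every Schur function occurs, since independent noise can be added to $z^hBY$. Persistence corresponds to $B=1$.

A nonincreasing $f$ is a mixture of indicators of intervals $|\theta|<\omega$, by the formula $f=\int_0^\infty\mathbf 1\{f>y\}\,dy$. For (i) and (ii) it therefore suffices to bound
$$J(\omega)=\int_{-\omega}^{\omega}e^{ih\theta}B(e^{i\theta})\,d\theta.$$
The contour deformations below are justified by first replacing $B(z)$ with $B(\rho z)$ and then letting $\rho\uparrow1$.

(i) For $h=1$, $J(\omega)$ is the integral of $-iB(z)\,dz$ along an arc. Replacing the arc by its chord gives
$$J(\omega)=\int_{-\sin\omega}^{\sin\omega}B(\cos\omega+iy)\,dy\le2\sin\omega.$$
The right side is the value for $B=1$. If $0<\omega<\pi$, equality forces $B=1$ on the chord, and hence everywhere. Such $\omega$ carry positive weight in the mixture unless $f$ is constant. When $B=1$, the residual in Lemma 2 vanishes, so $\tilde Y_t=Y_{t-1}$.

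(ii) Put $x=h\omega$. If $x<\pi/2$, substitute $\zeta=e^{ih\theta}$. The function $B(\zeta^{1/h})$ is analytic in the right half of the disc, so the chord argument gives $J(\omega)\le(2/h)\sin x$. This is again the value for $B=1$.

For any $x$, we may instead deform $[-\omega,\omega]$ into the two vertical half-lines above its endpoints in the complex $\theta$-plane. This gives
$$J(\omega)\le2\int_0^\infty e^{-hy}\,dy=2/h.$$
The interval contributes a fixed multiple of $2\omega-J(\omega)$ to the MSE. So it remains to show that $x-1\ge\frac58(x-\sin x)$ for $x\ge\pi/2$, that is,
$$3x+5\sin x\ge8.$$
This holds at $x=\pi/2$. At every local minimum of the left side beyond that point, $\sin x=-4/5$ and $x\ge\pi+\arcsin(4/5)>4$, so it holds there too.

(iii) If the sequence is positive semidefinite, Herglotz's theorem gives a positive measure $\nu$ with $r_{h+|k|}=\int z^kd\nu$. For $\rho<1$,
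$$\ell(B(\rho\,\cdot))=\int B(\rho z)\,d\nu\le\int d\nu=r_h.$$
Letting $\rho\uparrow1$ shows that $B=1$ is optimal.

Conversely, suppose $B=1$ is optimal. Given a finite real sequence $(a_j)$, let $p$ be the polynomial with real coefficients such that $\operatorname{Re}p=|\sum a_jz^j|^2$ on the circle. Then $e^{-\varepsilon p}$ is a Schur function for $\varepsilon\ge0$. Differentiating $\ell(e^{-\varepsilon p})$ at $\varepsilon=0$ gives
$$0\le\ell(p)=\sum_{j,k}a_ja_kr_{h+|j-k|}.\qquad∎$$

A weaker form of the obstruction needs no exact calibration. It is enough that no frequency be much exaggerated.

**Proposition 2.** *Under the assumptions of Theorem 4(i), let $\tilde Y$ be a centered one-step forecast with a spectral density bounded by $(1+\delta)^2f$, where $\delta\ge0$. Then*
$$\sqrt{\mathrm E(Y_t-\tilde Y_t)^2}\ge(\sqrt2-1)\sqrt{\mathrm E(Y_t-Y_{t-1})^2}-\delta\sigma.$$

*Proof.* Apply Lemma 2 to $\tilde Y/(1+\delta)$ and put $S=zB$. The left side is at least $\|1-(1+\delta)S\|_f\ge\|1-S\|_f-\delta\sigma$.

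The function $q=(1-S)/(1+S)$ maps the disc into the right half-plane, with $q(0)=1$. The angle subtended by the segment $[-iy,iy]$ is a positive harmonic function on that half-plane. It is at least $\pi/2$ at points of modulus less than $y$, and it equals $2\arctan y$ at the point 1. The mean value property and Fatou's lemma give
$$m(|q|<y)\le(4/\pi)\arctan y.$$

Take $y=\tan(\omega/4)$ with $0<\omega<\pi$. Outside a set of measure at most $\omega/\pi$,
$$|1-S|\ge\frac{2|q|}{1+|q|}\ge\frac{2y}{1+y}=\frac{|1-e^{i\omega}|}{1+\sin(\omega/2)+\cos(\omega/2)}\ge(\sqrt2-1)|1-e^{i\omega}|.$$
So the increasing rearrangement of $|1-S|$ dominates that of $(\sqrt2-1)|1-z|$. For every $\omega$, it follows that
$$\int_{|\theta|<\omega}|1-S|^2dm\ge(\sqrt2-1)^2\int_{|\theta|<\omega}|1-z|^2dm.$$
Mixing over $\omega$ gives $\|1-S\|_f\ge(\sqrt2-1)\|1-z\|_f$. ∎

### 6.2 Conversion of a Noisy Instrument

**Theorem 5 (Measurement error).** *Let $Y$ be Gaussian with $f$ nonincreasing on $[0,\pi]$. Let $X_t=Y_t+e_t$, where $e$ is nondegenerate Gaussian white noise independent of $Y$. Let $s<1$ be the ratio of the innovation standard deviation of $Y$ to that of $X$. Then*
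$$D^\star\ge\Big(\frac{1-s}{1+s}\Big)^2\,\mathrm E(Y_t-Y_{t-1})^2.$$

*Proof.* Write a calibrated predictor as $HX+R$ with $H=B\phi/\psi$, as in Lemma 2. Since $|\phi|\le|\psi|$, (F2) shows that $H$ is a Schur function. The real number $s_0=H(0)$ satisfies $|s_0|\le\phi(0)/\psi(0)=s$.

The residual $R$ is a function of $X$ and the auxiliary randomness, and $\mathrm E[Y_0|X]$ is linear in $X$. So $R$ is uncorrelated with $Y$, and the MSE equals $2\int(1-\operatorname{Re}H)f\,dm$.

Let $M(z)=(z+s_0)/(1+s_0z)$. Then $H=M\circ S$ for a Schur function $S$ with $S(0)=0$. Littlewood's subordination theorem states that $\int\chi(S)\,dm\le\int\chi\,dm$ whenever $\chi$ is continuous on the closed disc and subharmonic inside. Apply it to $\chi=(\operatorname{Re}M-c)_+$ with $c=\operatorname{Re}M(e^{i\omega})$. Since $\operatorname{Re}M(e^{i\theta})$ decreases in $|\theta|$,
$$\int_{|\theta|<\omega}(\operatorname{Re}H-c)\,dm\le\int(\operatorname{Re}H-c)_+\,dm\le\int_{|\theta|<\omega}(\operatorname{Re}M-c)\,dm.$$
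Mixing over $\omega$ shows that the MSE is at least $2\int(1-\operatorname{Re}M)f\,dm=\|1-M\|_f^2$. Finally, on the circle,
$$|1-M|=\frac{(1-s_0)|1-z|}{|1+s_0z|}\ge\frac{1-s}{1+s}\,|1-z|.\qquad∎$$

## 7. Illustrative Examples

### 7.1 Autoregressions of Order One and Their Mixtures

Suppose $r_k=\int\lambda^{|k|}d\mu(\lambda)$ for a positive measure $\mu$ on $(-1,1)$. The covariance of the two summaries in (2) is $\int(\sum a_k\lambda^k)^2d\mu\ge0$. So $\tau=0$ and $2\le\Pi(f)\le5$, however strong the dependence. More generally, $\Pi(f)$ is finite whenever conjugation is bounded on $L^2(f)$, which is the Helson–Szegő condition.

### 7.2 White Noise

The factor two fails even when $Y$ is white noise. Let $X$ be standard Gaussian white noise, let $c=\sqrt2-1$, and put
$$Y=\frac{1+cz}{1+c\bar z}\,X.$$
The filter has modulus one, so $Y$ is white. Its expansion is $cz+(1-c^2)$ plus negative powers of $z$, and $1-c^2=2c$. Hence $D^\dagger=c^2(1-c^2)=2c^3$.

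A Schur function $b_0+b_1z+\cdots$ satisfies $|b_1|\le1-b_0^2$, by the Schwarz–Pick lemma. By Lemma 2, a calibrated predictor thus has covariance $c(2b_0+b_1)\le2c$ with $Y_t$. Equality holds for $\tilde Y=X$. So $D^\star=2(1-2c)=2c^2$, and $D^\star/D^\dagger=1+\sqrt2$.

### 7.3 A Smooth Series

Taking $a=(-1,1)$ in (2) shows that $\tau$ is at least the correlation between successive increments of $Y$. The price is therefore high for series whose changes tend to continue.

For example, let $Y_t=2\lambda Y_{t-1}-\lambda^2Y_{t-2}+\epsilon_t$, with $0<\lambda<1$ and independent standard normal errors. The spectral density $|1-\lambda z|^{-4}$ is decreasing. For one-step forecasting, Theorem 4 gives
$$D^\dagger=1,\qquad D^\star=\mathrm E(Y_t-Y_{t-1})^2=\frac2{(1-\lambda)(1+\lambda)^3}.$$
Table 1 compares these values with the MSE $2/(1+\gamma)$ of the ordinary MAP, which matches only the mean and variance. Here $\gamma^2=1-(1-\lambda^2)^3/(1+\lambda^2)$.

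*Table 1. MSE of three one-step forecasts.*

| $\lambda$ | LSP | Ordinary MAP | Real-time MAP |
|---|---|---|---|
| 0.5 | 1 | 1.103 | 1.185 |
| 0.9 | 1 | 1.001 | 2.916 |
| 0.99 | 1 | 1.000 | 25.38 |
| 0.999 | 1 | 1.000 | 250.4 |

Suppose instead that $Y_t$ is measured with white error of variance 3. The innovation variance of $X$ is at least $1+3$, so $s\le1/2$. The uncorrected reading has MSE 3. By Theorem 5, every calibrated real-time conversion has MSE at least
$$\frac2{9(1-\lambda)(1+\lambda)^3},$$
which is unbounded as $\lambda\uparrow1$.

## 8. Concluding Remarks

At a single time, the choice between agreement and least squares changes the MSE by at most a factor of two. When predictions are issued sequentially and their covariances over time must also be right, the factor depends on the predictand. Theorem 1 determines it within a factor of four for every nonsingular covariance matrix. Theorem 3 determines it within an additive constant for stationary series and characterizes when it is finite. The price is at most five for first-order autoregressions, whereas for smooth series it can be arbitrarily large.

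Several problems remain open. First, the exact constants are unknown. Section 7.2 shows that the lower bound in (2) is not always attained, and we do not know whether the upper bound in (1) can be lowered to $2K^2$. Second, our stationary results concern scalar predictands, and a vector analogue of (10) would be useful for spatial fields. Third, we have treated the distribution as known. Persistence requires no estimation, but the sampling behavior of (10) with estimated spectra remains to be studied.
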